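# Time-Varying Shortest Paths with Piecewise Constant Data in Polynomial Space and Pseudopolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the time-varying shortest path problem of Cai, Kloks, and Wong, transit times and costs depend on the departure time, waiting is arbitrary, forbidden, or bounded, and the destination must be reached by a deadline $T$. Dynamic programming takes time linear in $T$, but its table also has size linear in $T$. We show that the table can be dispensed with when the data are piecewise constant nonnegative integers. Let $N$ be the binary length of the input, so that $T$ may be exponential in $N$. For all three waiting rules, we give deterministic algorithms that use only $\mathrm{poly}(N)$ space. They decide feasibility in time $T\,\mathrm{poly}(N)$, find a feasible path within a factor $1+\varepsilon$ of the least cost $C^*$ in time $(T/\varepsilon)\,\mathrm{poly}(N)$, and find an optimal path in time $T(C^*+1)\,\mathrm{poly}(N)$. The method also adds truncation to the space-saving framework of Lokshtanov and Nederlof for sums and convolutions, at the price of an arbitrarily small increase in the exponent of the table length. Finally, we show that an extension to piecewise linear transit times would refute a conjecture of Pilipczuk and Wrochna.

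## 1. INTRODUCTION

The shortest path problem with a deadline is a standard example of a problem that is NP-hard but solvable in pseudopolynomial time. Cai, Kloks, and Wong [5] extended it to networks whose transit times and costs vary with the departure time. They treated arbitrary, zero, and bounded waiting times, and solved each variant in time essentially proportional to the deadline $T$ times the size of the graph. Their algorithms keep a label for every vertex and every time. Later algorithms for waiting constraints [4, 7] also work on a network expanded over time.

In this article, we ask whether that much memory is needed. Consider the freight example of [5], in which the available services change with the season. A service is described by a few numbers: the period in which it runs, its duration, and its price. If $N$ is the length of this description in bits, then $T$ can be exponential in $N$, and the table of labels is exponentially larger than the input. General reachability methods do not close this gap. On a time-expanded network with $S$ nodes, Savitch's method [19] uses little space but time $S^{O(\log S)}$. The polynomial-time method of Barnes et al. [2] uses space $S/2^{\Theta(\sqrt{\log S})}$.

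For data that do not vary with time, the question was answered by Lokshtanov and Nederlof [15]. They solve Subset Sum and Knapsack in polynomial space and pseudopolynomial time; see [3, 12, 13] for further results on Subset Sum. Their method applies to tables built by sums and convolutions. After a Fourier transform, both operations act on each frequency separately, so one frequency can be processed at a time. Time dependence introduces a third operation, *truncation*: a service can only use the entries of a table that lie in its period. Truncation couples every frequency to every other one. To our knowledge, no algorithm with polynomial space and pseudopolynomial time was known for the resulting problem, even for the special case given by the due-date recursion of Lawler and Moore [14].

We give such algorithms for piecewise constant integer data. For each of the three waiting rules, with zero transit times permitted, they use $\mathrm{poly}(N)$ space and have the following running times, where $C^*$ is the least cost:

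- $T\,\mathrm{poly}(N)$ to find a feasible path;
- $(T/\varepsilon)\,\mathrm{poly}(N)$ to find a feasible path of cost at most $(1+\varepsilon)C^*$;
- $T(C^*+1)\,\mathrm{poly}(N)$ to find an optimal path.

Thus the space is reduced exponentially while the time stays linear in $T$. The algorithms also handle the speedups proposed at the end of [5], when these have a linear price. In two respects the time bounds are weaker than those of [5]. The polynomial factors are large, and the exact algorithm is pseudopolynomial in the cost as well as in $T$, as is the Knapsack algorithm of [15].

The idea is that the frequencies, although all coupled, are coupled through few quantities. We replace the time-expanded network by a weighted network over the frequencies that has polynomial pathwidth and nearly the same path sum. This network can be processed in one sweep. The ingredients come from numerical analysis. The Fourier transform turns Toeplitz structure into Cauchy structure [8], and Cauchy matrices admit multipole expansions [9]. These facts underlie fast Toeplitz solvers [6, 17]. Our sweep is a frontal elimination [11], and the recomputation in Section 6 is a form of checkpointing [10]. What we add is their use to obtain exact combinatorial answers in polynomial space.

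Section 2 fixes the model, and Section 3 gives the decomposition of a truncation. Section 4 treats acyclic networks without waiting. Section 5 admits cycles and waiting, and proves the main result, Theorem 2. Section 6 extends the method to recursions with convolutions. Section 7 gives two conditional lower bounds, and Section 8 lists open questions.

## 2. PROBLEM FORMULATION

Times and costs are integers, intervals consist of consecutive integers, and logarithms have base two. The deadline is $T\ge1$.

**Definition 1.** *A* service *$e$ from a vertex $x$ to a vertex $y$ has a nonempty interval $I_e\subseteq[0,T]$, called its* window, *a transit time $b_e\in[0,T]$, and a cost $c_e\ge0$. A* network *consists of a vertex set $V$, a set $E$ of services, a source $s$, a terminal $z\ne s$, and a waiting bound $\mathcal U_x\in[0,T]$ for each $x\in V$.*

Parallel services are permitted. If the functions $b(e,u)$ and $c(e,u)$ of [5] are piecewise constant in the departure time $u$, each piece becomes one service. We write $n=|V|$ and $m=|E|$ for the network under discussion.

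**Definition 2.** *A* path *is a sequence of services $e_1,\ldots,e_q$ leading from $s$ to $z$, together with departure times $u_1,\ldots,u_q$. Its cost is $\sum_i c_{e_i}$. Put $u_0=b_{e_0}=0$. The path is* feasible *if the following hold:*

C1. $u_i\in I_{e_i}$ for every $i$.

C2. $0\le u_i-u_{i-1}-b_{e_{i-1}}\le\mathcal U_x$ for every $i$, where $x$ is the tail of $e_i$.

C3. $u_q+b_{e_q}\le T$.

As in the recursions of [5], a path may revisit vertices. The variants TCSP-AWT, TCSP-ZWT, and TCSP-CWT of [5] are the cases where all $\mathcal U_x=T$, all $\mathcal U_x=0$, and the bounds are unrestricted, respectively.

We let $N$ be the binary length of the input, including any cost bound or accuracy parameter. Space is measured in bits, and $\mathrm{poly}(N)$ means $N^{O(1)}$ with an absolute exponent. A path may be exponentially long. *Finding* it means producing a description of polynomial size in which repeated closed walks are listed with their multiplicities.

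A *zero service* has transit time 0, cost 0, and, unless stated otherwise, window $[0,T]$. We also use the following standard device.

**Definition 3.** *Given $D\ge0$, take $O(\log(D+2))$ nonnegative integers $d_1,d_2,\ldots$ whose subset sums are exactly $0,\ldots,D$, namely consecutive powers of two and a remainder. A* time chain *for $D$ is a series of steps, the $i$th of which offers a zero service and a parallel service of transit time $d_i$ and cost 0. In a* cost chain, *the latter service has transit time 0 and cost $d_i$. All windows are $[0,T]$.*

## 3. WINDOWS AND FREQUENCIES

Let $M\ge4$ be a power of two and let $\omega=\exp(2\pi\mathrm i/M)$. The transform of a vector $f$ indexed by $[0,M-1]$ is $\hat f(j)=\sum_t f(t)\omega^{jt}$.

**Definition 4.** *For an interval $I=[t_0,t_1-1]\subseteq[0,M-1]$, an integer $b\in[0,M-1]$, and a root of unity $a$, let $A=A(I,b,a)$ be the $M\times M$ matrix*

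$$A(j,k)=\frac{a\,\omega^{jb}}{M}\sum_{t\in I}\omega^{(j-k)t}.$$

A root of unity $a=\exp(2\pi\mathrm i\mu)$ is always specified by the rational number $\mu$.

**Lemma 1.** *Let $g$ be obtained from $f$ by erasing the entries outside $I$, shifting cyclically by $b$, and multiplying by $a$. Then $\hat g=A\hat f$. The spectral norm of $A$ is at most 1, and for $j\ne k$,*

$$A(j,k)=\frac{a\,\omega^{j(b+t_0)}\omega^{k(1-t_0)}-a\,\omega^{j(b+t_1)}\omega^{k(1-t_1)}}{M(\omega^k-\omega^j)}.\tag{1}$$

*Proof.* Substitute $f(t)=M^{-1}\sum_k\hat f(k)\omega^{-kt}$ into $\hat g(j)=a\sum_{t\in I}f(t)\omega^{j(t+b)}$. This gives $\hat g=A\hat f$. The map $f\mapsto g$ does not increase the Euclidean norm, and the transform is a multiple of a unitary map. This gives the norm bound. Summing the geometric series in Definition 4 gives (1). ■

**Definition 5.** *A* block *of level $d$ is an interval $[i2^d,(i+1)2^d-1]\subseteq[0,M-1]$. A* term *$h$ consists of blocks $J_h,J'_h$ and functions $\varphi_h,\psi_h$ that vanish outside $J_h,J'_h$, respectively. Its* span *is the smallest interval containing $J_h\cup J'_h$.*

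**Lemma 2.** *For every integer $p\ge1$, there is a family of terms such that the matrix $\tilde A(j,k)=\sum_h\psi_h(j)\varphi_h(k)$ has the following properties:*

1. *$|\tilde A(j,k)-A(j,k)|\le2^{-p}$ for all $j,k$.*
2. *Each $k$ lies in the spans of $O(p\log M)$ terms.*
3. *The real and imaginary parts of all values $\varphi_h(k),\psi_h(j)$ are binary fractions with $O(p)$ bits.*

*The terms whose spans contain a given $k$ can be listed, and any value can be computed, in time polynomial in $p$, $\log M$, and the length of the specification of $a$.*

*Proof.* Arrange the blocks of each level in a cycle, and measure their distance along this cycle. Call an ordered pair $(J,J')$ of blocks of the same level *admissible* if their distance is at least 2 while the distance of their parent blocks is at most 1. Admissible blocks have distance at most 3, and their level has at least four blocks.

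If two blocks have distance at most 1, so do their parents. Hence every pair $(k,j)$ at cyclic distance at least 2 belongs to $J\times J'$ for exactly one admissible pair. For each remaining pair $(k,j)$, we use one term with $J_h=\{k\}$, $J'_h=\{j\}$, $\varphi_h(k)=1$, and $\psi_h(j)=A(j,k)$.

Consider an admissible pair $(J,J')$ of level $d$. Put

$$\alpha=\pi2^d/M\le\pi/4,\qquad \rho=2\sin(\alpha/2)\ge 2/M.$$

Let $\zeta$ be the midpoint of the arc of the unit circle running through the points $\omega^k$, $k\in J$. These points are within angle $\alpha$ of $\zeta$. A whole block separates $J$ from $J'$ on either side, so the points $\omega^j$, $j\in J'$, are at angle at least $3\alpha$ from $\zeta$. Thus

$$|\omega^k-\zeta|\le\rho,\qquad|\omega^j-\zeta|\ge2\sin(3\alpha/2)=\rho(1+2\cos\alpha)\ge2\rho.$$

It follows that

$$\frac1{M(\omega^k-\omega^j)}=-\sum_{\nu\ge0}\frac1{M\rho}\left(\frac{\rho}{\omega^j-\zeta}\right)^{\nu+1}\left(\frac{\omega^k-\zeta}{\rho}\right)^{\nu},$$

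and summand $\nu$ has modulus at most $2^{-\nu-2}$. Insert this series into (1) and retain the summands with $\nu\le p$. We obtain $2(p+1)$ terms, one for each $\theta\in\{t_0,t_1\}$ and each $\nu$:

$$\varphi_h(k)=\omega^{k(1-\theta)}\left(\frac{\omega^k-\zeta}{\rho}\right)^{\nu},\qquad
\psi_h(j)=\mp\frac{a\,\omega^{j(b+\theta)}}{M\rho}\left(\frac{\rho}{\omega^j-\zeta}\right)^{\nu+1}.$$

The minus sign belongs to $t_0$. The discarded summands contribute at most $2^{-p-1}$ to an entry.

All factors defined so far have modulus at most 1. Replace each by a fixed binary approximation with error at most $2^{-p}/(12(p+1))$. A product then changes by at most three times this amount, so an entry changes by at most another $2^{-p-1}$. This proves properties 1 and 3. The approximations can be computed in polynomial time, because the only divisors that occur have modulus at least $2/M$.

Finally, the two blocks of a term either differ in index by at most 3, or both lie among the first three and last three blocks of their level. So on each level only $O(1)$ pairs have a span containing $k$, and these pairs are easily listed. This proves property 2. ■

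## 4. ACYCLIC NETWORKS WITH ZERO WAITING TIMES

In this section the network is acyclic and all $\mathcal U_x=0$. A sequence of services then determines its departure times. We append a zero service to the terminal, so that C3 follows from C1. We also discard isolated vertices. Let $M$ be the least power of two greater than $2T$.

**Definition 6.** *Given a root of unity $a_e$ for every service $e$, let*

$$Z=\sum_{P\text{ feasible}}\ \prod_{e\in P}a_e.$$

Put $p=2m+2\log M+4$ and $A_e=A(I_e,b_e,a_e)$. Let $\tilde A_e$ be the approximation supplied by Lemma 2.

**Definition 7.** *The weighted digraph $\Gamma$ has two nodes $\sigma,\tau$, a node $(x,k)$ for each $x\in V$ and $k\in[0,M-1]$, and a node for each term of each $\tilde A_e$. Nodes of the last kind are called* hubs. *The arcs are:*

- *$\sigma\to(s,k)$ for all $k$, and $(z,0)\to\tau$, each of weight 1;*
- *for each service $e$ from $x$ to $y$ and each term $h$ of $\tilde A_e$, arcs $(x,k)\to h$ of weight $\varphi_h(k)$ for $k\in J_h$, and arcs $h\to(y,j)$ of weight $\psi_h(j)$ for $j\in J'_h$.*

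*The weight of a path of $\Gamma$ is the product of its arc weights, and $\tilde Z$ is the total weight of the paths from $\sigma$ to $\tau$.*

Since the network is acyclic, so is $\Gamma$, and its paths have at most $2m+2$ arcs.

**Lemma 3.** $|\tilde Z-Z|\le1/4$.

*Proof.* Let $e_1,\ldots,e_q$ be any sequence of services from $s$ to $z$. Start with the unit vector at time 0 and apply the operation of Lemma 1 for each service in turn. No shift wraps around, since $I_e\subseteq[0,T]$, $b_e\le T$, and $M>2T$. If the sequence is infeasible, the result is zero. Otherwise, it is $\prod_i a_{e_i}$ times the unit vector at the arrival time.

The initial vector has transform $\mathbf 1$, the all-one vector, and entry 0 of a transform is the sum of the original entries. Therefore

$$Z=\sum_{e_1,\ldots,e_q}(A_{e_q}\cdots A_{e_1}\mathbf 1)(0).$$

By the construction of $\Gamma$, the same formula with $\tilde A_e$ in place of $A_e$ gives $\tilde Z$.

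In the spectral norm, $\|A_e\|\le1$ and $\|\tilde A_e-A_e\|\le\eta:=M2^{-p}$. As $m\eta\le1$, a product of at most $m$ matrices changes by at most $(1+\eta)^m-1\le2m\eta$. There are at most $2^m$ sequences, and $\|\mathbf 1\|=\sqrt M$. Hence

$$|\tilde Z-Z|\le2^m\cdot2mM2^{-p}\sqrt M\le1/4.\qquad■$$

The algorithm in Figure 1 computes $\tilde Z$ while storing only a small part of $\Gamma$. To *eliminate* a stored node $v$, we add $w(v',v)\,w(v,v'')$ to the weight $w(v',v'')$ for all stored arcs $v'\to v$ and $v\to v''$, and then delete $v$. A missing arc has weight zero. All arithmetic is exact.

*Algorithm SWEEP*

```
begin
  Store the nodes σ and τ
  For k = 0, ..., M−1 do
    Store every hub whose span begins at k
    Store the nodes (x,k), x ∈ V, and all arcs of Γ incident with them
    For every x ∈ V do eliminate (x,k)
    For every hub h whose span ends at k do eliminate h
  Return w(σ,τ)
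end.
```

**Fig. 1.** Algorithm SWEEP.

**Lemma 4.** *Algorithm SWEEP returns $\tilde Z$. If the roots $a_e$ are specified by $\mathrm{poly}(N)$ bits, it takes time $T\,\mathrm{poly}(N)$ and space $\mathrm{poly}(N)$.*

*Proof.* Apart from $\sigma$ and $\tau$, the neighbors of $(x,k)$ in $\Gamma$ are hubs whose spans contain $k$. The neighbors of a hub are nodes $(x,k)$ with $k$ in its span. So no node is eliminated before all its neighbors in $\Gamma$ have been stored.

We claim that, for stored nodes $v',v''$, the number $w(v',v'')$ is the total weight of the paths of $\Gamma$ from $v'$ to $v''$ whose interior nodes have all been eliminated. Storing a node preserves the claim, because that node has no eliminated neighbor. Eliminating $v$ also preserves it: by acyclicity, the newly counted paths are exactly the concatenations of a previously counted path into $v$ with a previously counted path out of $v$. At the end, only $\sigma$ and $\tau$ remain, so the output is $\tilde Z$.

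By Lemma 2, at most $R=O(mp\log M)$ nodes are stored at any moment. Each of the $M$ rounds therefore takes $O(R^3)$ arithmetic operations, besides the polynomial time needed to generate its arcs.

The graph $\Gamma$ has at most $MR$ nodes. Every stored weight is thus a sum of at most $(MR)^{2m+3}$ products, each having at most $2m+2$ factors with $O(p)$ bits. Such a number has $O(mp)$ bits. Since $R$ and $p$ are polynomial in $N$ and $M\le4T$, both bounds follow. ■

Lemmas 3 and 4 now yield the result of this section. The cost is handled by an ordinary Fourier sum, as in [15].

**Theorem 1.** *Given an acyclic network with zero waiting times and an integer $C\ge0$, one can decide whether a feasible path of cost at most $C$ exists in time $T(C+1)\,\mathrm{poly}(N)$ and space $\mathrm{poly}(N)$.*

*Proof.* Delete all services of cost greater than $C$, and place a cost chain for $C$ before the source. It now suffices to count the feasible paths of cost exactly $C$.

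Let $Q$ be one plus the sum of all service costs. Then $C<Q\le(C+1)\,\mathrm{poly}(N)$. Place one more service before the source, with transit time 0, window $[0,T]$, and formal cost $-C$. The costs of paths now lie strictly between $-Q$ and $Q$, and we want the number of feasible paths of cost 0.

For $j=0,\ldots,Q-1$, let $Z_j$ be the sum of Definition 6 with $a_e=\exp(2\pi\mathrm i\,jc_e/Q)$. By orthogonality of characters, the desired number is $Q^{-1}\sum_jZ_j$. Compute the approximations $\tilde Z_j$ one after another, keeping only their sum. Their average is within $1/4$ of the desired integer, which is recovered by rounding. ■

## 5. CYCLES AND WAITING TIMES

We now reduce the general problem to that of Section 4 without changing $T$.

**Lemma 5.** *A network with arbitrary waiting bounds can be converted in polynomial time into one with zero waiting times and the same possible arrival times and costs.*

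*Proof.* Split each vertex $x$ into $x^-$ and $x^+$, and join $x^-$ to $x^+$ by a time chain for $\mathcal U_x$. A service from $x$ to $y$ now leads from $x^+$ to $y^-$. Use $s^-$ as the source and $z^-$ as the terminal. Traversing the chain at $x$ amounts to waiting for any permitted duration. ■

Cycles need more care, since an optimal path may use exponentially many services. We rely on the familiar decomposition of a walk into a short walk and a circulation. A *move* is either a single service or a closed walk of at most $n$ services repeated $2^i$ times, where $0\le i\le\log T$. Put

$$L=n^2+m(\lfloor\log T\rfloor+1).$$

**Lemma 6.** *Disregard the windows, and let $W$ be a walk of total transit time at most $T$. There is a concatenation of at most $L$ moves, using only services of $W$, that has the same endpoints, the same total transit time, and no larger cost.*

*Proof.* Cut $W$ at the first visit to each of its vertices. This gives at most $n$ pieces. Erase closed subwalks from each piece until it has no repeated vertex. The resulting walk $W_0$ has fewer than $n^2$ services and still visits every vertex of $W$.

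The erased services form a nonnegative integer circulation. It decomposes into at most $m$ simple cycles with integer multiplicities: repeatedly subtract a cycle as many times as possible. Discard the cycles of transit time zero, which does not increase the cost. The other cycles have multiplicity at most $T$. Write each multiplicity in binary, and insert the corresponding moves at a vertex of $W_0$ on that cycle. ■

**Lemma 7.** *A network with zero waiting times can be converted in polynomial time into an acyclic one with zero waiting times, the same deadline, and the same least cost. The new network has a feasible path if and only if the old one does. Each of its feasible paths describes a feasible path of the old network with the same cost.*

*Proof.* Cut $[0,T]$ into at most $2m+1$ intervals, called *phases*, such that every window is a union of phases. For a phase $\Phi$, let $E_\Phi$ be the set of services whose windows contain $\Phi$.

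A *round* for $\Phi$ is an acyclic network between an entry copy and an exit copy of $V$, with all windows equal to $[0,T]$. It contains:

- a zero service between the two copies of each vertex;
- a copy of each service in $E_\Phi$;
- for each $v\in V$ and $0\le i\le\log T$, a private copy of $(V,E_\Phi)$ unrolled into layers $0,\ldots,n$, with transit times and costs multiplied by $2^i$.

The private copy is attached by zero services. It is entered from the entry copy of $v$, at $v$ in layer 0. It is left to the exit copy of $v$, from $v$ in any layer. A passage through a round thus represents one move, or no movement.

Let $H_\Phi$ consist of $L$ rounds in series, preceded and followed by a layer of zero services with window $\Phi$. Add a zero service with window $[0,T]$ that bypasses $H_\Phi$ for each vertex. After $H_\Phi$, place one layer containing all original services with their own windows, and a zero service for each vertex. Concatenate these pieces in the order of the phases, and delete services of transit time greater than $T$. The source is the first copy of $s$ and the terminal is the last copy of $z$. The network is acyclic and has polynomial size.

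Consider a feasible path in the new network and expand its moves. Whenever it passes through the rounds of $H_\Phi$, it enters and leaves them during $\Phi$. Time never decreases, so all departures in the expanded moves lie in $\Phi$. The expanded path is therefore feasible, and its cost is unchanged.

Conversely, group the services of a feasible original path by the phase of their departure. In a nonempty group, all services but the last form a walk in $(V,E_\Phi)$ that begins and ends during $\Phi$. By Lemma 6, a passage through $H_\Phi$ realizes the same endpoints and duration at no larger cost. Use the following layer for the last service of the group. For empty groups, use the bypass and a zero service. This gives a feasible path of no larger cost. ■

Together with Theorem 1, Lemmas 5 and 7 give our main result.

**Theorem 2.** *For the problems TCSP-AWT, TCSP-ZWT, and TCSP-CWT with piecewise constant nonnegative integer transit times and costs, there are deterministic algorithms using $\mathrm{poly}(N)$ space that*

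1. *find a feasible path, or report that none exists, in time $T\,\mathrm{poly}(N)$;*
2. *find, in a feasible instance, a path of least cost $C^*$ in time $T(C^*+1)\,\mathrm{poly}(N)$;*
3. *find, in a feasible instance, a feasible path of cost at most $(1+\varepsilon)C^*$ in time $(T/\varepsilon)\,\mathrm{poly}(N)$, for a given rational $0<\varepsilon\le1$.*

*Proof.* By Lemmas 5 and 7, we may assume that the network is acyclic and has zero waiting times. Theorem 1 can then be used to find paths as well as to detect them. Consider the services in turn, and delete each one whose removal leaves a feasible path of cost at most $C$. The remaining services form such a path.

For part 1, set all costs to zero and take $C=0$. For part 2, determine $C^*$ by doubling and binary search. This takes $\mathrm{poly}(N)$ tests, each with $C\le2C^*+1$.

For part 3, we use standard cost scaling; see [16]. By part 1, find the least service cost $\gamma$ such that the services of cost at most $\gamma$ contain a feasible path. Then $\gamma\le C^*\le m\gamma$. If $\gamma=0$, that path is optimal. Otherwise, put $c'_e=\lfloor c_em/(\varepsilon\gamma)\rfloor$. The optimum for these costs is at most $m^2/\varepsilon$, so part 2 finds a path $P$ attaining it within the stated time. Since $P$ has at most $m$ services,

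$$c(P)\le\frac{\varepsilon\gamma}{m}\bigl(c'(P)+m\bigr)\le C^*+\varepsilon\gamma\le(1+\varepsilon)C^*.\qquad■$$

**Remark 1.** Theorem 2 also covers speedups with a linear price. Suppose that a service may be shortened by any integer up to $\Delta\le b_e$, at a nonnegative integer price $\lambda$ per unit. Give the service transit time $b_e-\Delta$, and follow it by a time chain for $\Delta$ in which declining the delay $d_i$ costs $\lambda d_i$. Linear waiting costs are handled by charging for the delays in the chains of Lemma 5.

For approximation, the costs need not be piecewise constant.

**Corollary 1.** *Suppose that the cost of each service is a monotone function of the departure time on its window, with nonnegative integer values of at most $N$ bits that can be evaluated in time $\mathrm{poly}(N)$. Then a feasible path within a factor $1+\varepsilon$ of the optimum, if a feasible path exists, can be found in time $T\,\mathrm{poly}(N,1/\varepsilon)$ and space $\mathrm{poly}(N,1/\varepsilon)$.*

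*Proof.* By binary search, split each window into $O(N/\varepsilon)$ intervals on which the cost is zero or varies by a factor of at most $1+\varepsilon/3$. Use the largest cost on each interval, and apply part 3 of Theorem 2 with accuracy $\varepsilon/3$. ■

As an example, consider scheduling jobs with processing times $p_j$, due dates $d_j$, and weights $w_j$ on one machine, all data being nonnegative integers. Put $T=\sum_jp_j$.

**Corollary 2.** *In $\mathrm{poly}(N)$ space, the least total processing time of late jobs can be computed in time $T\,\mathrm{poly}(N)$. The least total weight $w^*$ of late jobs can be computed in time $T(w^*+1)\,\mathrm{poly}(N)$.*

*Proof.* The jobs completed on time may be scheduled first, in order of due date [14]. Form a series with one step per job in this order, and forbid waiting. Step $j$ has a service with transit time 0, cost $w_j$, and window $[0,T]$. If $d_j\ge p_j$, it also has a service with transit time $p_j$, cost 0, and window $[0,\min\{T,d_j-p_j\}]$. Part 2 of Theorem 2 gives $w^*$.

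For the first assertion, append a zero service with window $[t,T]$, and find the largest feasible $t$ by binary search. The answer is $T-t$. ■

## 6. RECURSIONS WITH CONVOLUTIONS

Algorithm SWEEP relies on the linearity of the path recursion. Recursions over trees also convolve two computed tables, and elimination no longer applies. We show that Lemma 2 still suffices for polynomial space. Tables are written as polynomials, so that convolution is multiplication.

**Definition 8.** *A* truncation circuit *is a sequence of gates $g_1,\ldots,g_q\in\mathbb Z[X]$. Each gate is a given integer multiple of a power of $X$, the sum or product of two earlier gates, or a* truncation *of an earlier gate. A truncation retains only the monomials whose exponents lie in a given interval. The circuit is* $(M,\beta)$-bounded *if every gate has degree less than $M$ and coefficients whose absolute values sum to at most $2^\beta$.*

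Without truncations, this is the setting of [15]. We compute $g_q(1)$. Any single coefficient can be obtained by appending one truncation. We may assume that $M\ge4$ is a power of two, that $\beta\ge0$ is an integer, and that all intervals lie in $[0,M-1]$.

Put $p=q(\beta+3+\log M)+2$. For each truncation gate with interval $I$, take the terms that Lemma 2 supplies for $A(I,0,1)$. Define approximations $F_i(k)$ to $g_i(\omega^k)$ as follows, using a fixed rounding procedure with error at most $2^{-p}$ and $p+O(1)$ fractional bits.

- For a monomial, round its value at $\omega^k$.
- For a sum or product, apply the operation to the earlier approximations at $k$, and round.
- For a truncation $g_i$ of $g_j$, give each of its terms $h$ the exact *value* $H_h=\sum_k\varphi_h(k)F_j(k)$. Obtain $F_i(k)$ by rounding $\sum_h\psi_h(k)H_h$.

**Lemma 8.** *$|F_i(k)-g_i(\omega^k)|\le1/4$ for all $i$ and $k$.*

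*Proof.* Let $\eta_i$ be $2^{-p}$ plus the largest error in the first $i$ gates, with $\eta_0=2^{-p}$. Suppose that $\eta_{i-1}\le1$. All exact values have modulus at most $2^\beta$. So the error at a monomial, sum, or product gate is at most $(2^{\beta+1}+1)\eta_{i-1}+2^{-p}$.

At a truncation, the entries of $\tilde A$ have modulus at most 2 and differ from those of $A$ by at most $2^{-p}$. The error is therefore at most $2M\eta_{i-1}+M2^{\beta-p}+2^{-p}$.

In every case, $\eta_i\le M2^{\beta+3}\eta_{i-1}$. By induction and the choice of $p$, all $\eta_i$ are at most $1/4$. ■

To read off the answer, we add a dummy truncation gate $g_{q+1}$ with argument $g_q$ and a single term. This term has span $[0,M-1]$, with $\varphi(0)=1$ and $\varphi(k)=0$ otherwise. Its value is $F_q(0)$.

**Definition 9.** *A* boundary term *of a block $J$ is a term whose span contains an endpoint of $J$. If a term $h$ belongs to a truncation of $g_j$, its* partial sum *over $J$ is $\sum_{k\in J}\varphi_h(k)F_j(k)$.*

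By Lemma 2, a block has $O(qp\log M)$ boundary terms. Fix $\delta>0$, and let $B$ be the least power of two with $B\ge(q+1)^{1/\delta}$. The procedure in Figure 2 is called only when the values of all boundary terms of $J$ belonging to $g_1,\ldots,g_{i-1}$ are known.

*Procedure PARTIAL$(J,i)$*

```
begin
  If J = {k} then
    Compute F_1(k), ..., F_{i−1}(k)
    Return the partial sums over J of the boundary terms of J in gate i
  else
    Split J into min{B, |J|} equal blocks, its children
    For j = 1, ..., i do
      Call PARTIAL(J', j) for each child J' and add the results term by term
      Record each total whose term is not a boundary term of J
        as the value of that term
    Return the totals of the boundary terms of J in gate i
end.
```

**Fig. 2.** Procedure PARTIAL.

**Lemma 9.** *PARTIAL$(J,i)$ returns the partial sums over $J$ of the boundary terms of $J$ that belong to $g_i$.*

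*Proof.* We use induction on $|J|$. If $J=\{k\}$, every term with $\psi_h(k)\ne0$ is a boundary term. The known values therefore determine $F_1(k),\ldots,F_{i-1}(k)$ in order, and these determine the output.

Suppose that $|J|>1$, and let $h$ be a boundary term of some child. Then $h$ is a boundary term of every child that its span meets, since otherwise the span would lie strictly inside one child. So the total computed for $h$ is its partial sum over $J$. If $h$ is not a boundary term of $J$, its span lies inside $J$, and this total is $H_h$.

Consequently, when iteration $j$ starts, each boundary term of a child that belongs to an earlier gate has a known value. That value was either known on entry or recorded in an earlier iteration. All recursive calls thus satisfy their precondition. Finally, every boundary term of $J$ is a boundary term of its first or last child, so all required totals are available. ■

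**Theorem 3.** *Fix $\delta>0$. Given an $(M,\beta)$-bounded truncation circuit with $q$ gates, together with $M$ and $\beta$, put $S=q+\beta+\log M$. The number $g_q(1)$, or any given coefficient of $g_q$, can be computed deterministically in time $M^{1+\delta}S^{O(1)}$ and space $S^{O(1)}$. The exponents of $S$ depend only on $\delta$.*

*Proof.* Call PARTIAL$([0,M-1],i)$ for $i=1,\ldots,q+1$, retaining the results. Partial sums over the whole range are values, so each call supplies what the next one requires. The last call returns $F_q(0)$. By Lemma 8, rounding it gives $g_q(1)$.

The tree of blocks has depth $D\le\lceil\log M/\log B\rceil$ and fewer than $2M$ nodes. A call on a block makes at most $q+1$ calls on each child. Each block is therefore called at most

$$(q+1)^{D+1}\le(q+1)^2M^\delta$$

times. All numbers have $O(p)$ bits, by Lemma 8. Apart from its recursive calls, a call takes time polynomial in $B$ and $S$ and stores $O(Bqp\log M)$ numbers. At most $D+1$ calls are active at once. Since $B<2(q+1)^{1/\delta}$, the bounds follow. ■

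For example, place items with nonnegative integer weights at the leaves of a rooted tree. Let each node prescribe an interval within $[0,T]$ for the total weight selected below it. The feasible selections are counted by starting from $1+X^{w}$ for an item of weight $w\le T$, multiplying the polynomials of children, and truncating. If we also truncate to $[0,T]$ after every product, all degrees are at most $2T$. Theorem 3 thus counts the solutions of this nested knapsack problem in time $T^{1+\delta}N^{O(1)}$ and polynomial space, for every fixed $\delta>0$.

## 7. LIMITS OF THE RESULTS

The linear dependence on $T$ in Theorem 2 is conditionally optimal. Abboud et al. [1] show that, under the Strong Exponential Time Hypothesis, Subset Sum with $n$ numbers and target $T$ cannot be solved in time $T^{1-\delta}2^{o(n)}$ for any $\delta>0$. Subset Sum is a feasibility problem with zero waiting times: use one step per number, offering that transit time or none, and end with a zero service of window $[T,T]$. Under the hypothesis, time $T^{1-\delta}\,\mathrm{poly}(N)$ is therefore impossible, whatever the space.

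We turn to the assumption that transit times are piecewise constant. Pilipczuk and Wrochna [18, Conjecture 1] conjecture that there is no computable $f$ for which a longest common subsequence of $k$ strings of total length $n$ can be computed in time $n^{f(k)}$ and space $f(k)\,\mathrm{poly}(n)$. Call a service *linear* if its transit time on its window is an affine function of the departure time with integer coefficients.

**Theorem 4.** *Suppose that feasibility in acyclic networks with linear services and zero waiting times can be decided in time $(TN)^{O(1)}$ and space $\mathrm{poly}(N)$. Then the longest common subsequence problem can be solved in time $n^{O(k)}$ and space $\mathrm{poly}(n)$, and the conjecture above is false.*

*Proof.* Assume that the strings are nonempty, so $k\le n$. We test whether there is a common subsequence of length $\ell$, for each $1\le\ell\le n$. Put $D=n+1$ and $R=D^k$. The current positions in the strings, initially zero, are stored as the $k$ digits in base $D$ of the time modulo $R$.

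The network has layers $\lambda=0,\ldots,k\ell$. If $k$ divides $\lambda$, the layer has one vertex. Otherwise, it has one vertex for each symbol occurring in the strings, which records the symbol being matched.

The step from layer $\lambda$ to layer $\lambda+1$ treats string number $(\lambda\bmod k)+1$. Consider a symbol $a$ and a position $i\ge0$ after which $a$ occurs in this string, and let $i'$ be its first such occurrence. Add a service between the vertices for $a$ in the two layers, using the single vertex where a layer has only one. For $0\le r<D^{k-1}$, it may be entered at time $\lambda R+iD^{k-1}+r$, and it then arrives at time $(\lambda+1)R+Dr+i'$. This is a linear service with positive transit time.

The service reads the leading digit, advances that position to the next $a$, and moves it to the last place. After $k$ steps, every position has advanced to the next occurrence of one common symbol, and the digits are back in their original order. With $T=(k\ell+1)R$, the last layer is therefore reachable from the first if and only if a common subsequence of length $\ell$ exists. Here $T=n^{O(k)}$ and $N=\mathrm{poly}(n)$, which proves the theorem. ■

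## 8. CONCLUSIONS

For piecewise constant integer data, all three time-varying shortest path problems of [5] can be solved in polynomial space with a running time that remains linear in the deadline. The same decomposition of a window gives polynomial space for pseudopolynomial recursions made of sums, convolutions, and truncations, provided their entries have polynomially many bits.

Three questions remain. First, we do not know whether the factor $C^*+1$ can be removed from the exact algorithm. Doing so would solve the traveling salesman problem with arbitrary weights in time $2^n\,\mathrm{poly}(N)$ and polynomial space. Indeed, give the arcs entering city $i\in[0,n-1]$ transit time $2^i$, and require a closed walk of $n$ arcs to take exactly $2^n-1$ time units. Second, for periodic networks one would like polynomial space with a running time governed by the period rather than the deadline. Lemma 7 does not apply there, because a path may cross exponentially many phases. Third, we have made no attempt to reduce the polynomial factors, and they would have to be much smaller for the method to be practical.
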